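# Curriculum Learning by Difficulty Ranking: Intersections of Halfspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a learner gains computationally when its training set is sorted from easy to hard, where difficulty is the loss of a teacher. Our subject is the simplest network with a hidden layer, an intersection of halfspaces. From shuffled examples in dimension $d$, the best known distribution-free algorithm takes time $2^{O(\sqrt d)}$, even for two halfspaces. We prove that from sorted examples, any constant number of halfspaces can be learned in polynomial time, for every distribution and arbitrary weights. The student sees only the order, and it matches the teacher's error under arbitrary label noise. When there is a margin, perceptron updates suffice. We then turn to rankings transferred from an imperfect teacher. For noiseless labels, the time remains polynomial when the teacher's confidence is adversarially distorted by a constant factor and all but an inverse-polynomial fraction of the examples are moved to random positions. We also show that our exponent for exact rankings is of optimal order for statistical query algorithms.

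## 1 Introduction

A person who teaches does more than mark answers right or wrong. She also knows which cases are plain and which are borderline, and she arranges her lessons accordingly. Curriculum learning offers the same help to a machine (Bengio et al., 2009). The hope behind it is that a good order lets a learner solve non-convex problems on which it would otherwise fail.

We consider curricula obtained by ranking the training examples. Weinshall et al. (2018) defined the ideal difficulty of an example as its loss under the optimal hypothesis, and proposed estimating it from the confidence of another classifier. For linear regression they proved that a gradient step on an easier example makes more progress in expectation. Weinshall & Amir (2020) treated the hinge loss. Both problems are convex and can be solved efficiently in any order. For non-convex problems the evidence was empirical, and a later study found benefits mainly under label noise or short training (Wu et al., 2021).

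Subsequent theory has mostly concerned special distributions or other kinds of curricula. Saglietti et al. (2022) analyze a single-layer model with Gaussian inputs. Cornacchia & Mossel (2023) and Abbe et al. (2023) prove gains for parities when training starts on biased inputs. Rajaraman et al. (2026) let the learner choose where to request supervision. These works leave open what a ranking by loss can do for a non-convex problem under an arbitrary distribution.

We take up this question for intersections of $k$ halfspaces, a classical test case. Fitting two halfspaces is NP-hard (Blum & Rivest, 1992), and a polynomial whose sign represents their intersection may need degree $\Omega(d)$ (Sherstov, 2013). Whether any polynomial-time learner exists for $k=2$ is a central open problem (see Diakonikolas et al., 2026). The first subexponential algorithm is recent (Alman et al., 2026), and the best bound we know is $2^{O(\sqrt d)}$ at fixed accuracy and bit length (Lu, 2026). With margin $\gamma$ the known dependence is $(1/\gamma)^{O(\log(1/\gamma))}$ (Klivans & Servedio, 2008), and a polynomial one is again open (see Diakonikolas et al., 2025). Efficient algorithms are known for restricted distributions, or when the learner may query points of its own choice (Baum, 1991; Kwek & Pitt, 1998).

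In Section 2 we prove that both problems can be solved in polynomial time once the sample is sorted by difficulty. The time is $d^{O(k)}$ in general, and the dependence on the margin is $(1/\gamma)^{O(k)}$. The reason is that negative examples of nearly equal difficulty can be separated from all the positive examples by a polynomial of degree $k$. High degree is needed only when many scales of difficulty are mixed. A ranking can also be obtained from the comparison queries of Kane et al. (2017), who used them to save labels for a single halfspace. Our result shows that such queries can save computation too.

In Section 3 we allow the ranking to come from an imperfect teacher. It may be systematically distorted, and almost all of it may be random. The gain therefore does not depend on reading the teacher's weights off precise outputs.

Our tools have classical sources. Multiplying the $k$ constraints together extends the way Pitt & Valiant (1988) learn $k$-term DNF. Clearing denominators in a sum of rational functions is due to Beigel et al. (1995), and Klivans et al. (2004) used it to learn intersections of halfspaces with small weights. Section 3 uses the product of Newman (1964). The new step is to localize these constructions to one scale of difficulty, where their degree no longer depends on the weights or the margin.

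## 2 Theoretical analysis

Section 2.1 sets up the model and the training schedule. Section 2.2 proves the main results. Section 2.3 examines how much the order can buy.

### 2.1 Notations and definitions

Let $X$ be the set of points of $\mathbb Z^d$ whose coordinates have absolute value at most $2^B$, where $B\ge1$. A *teacher with $k$ units* is a function
$$f(x)=\min_{1\le j\le k} z_j(x),\qquad z_j(x)=w_j\cdot x+b_j,$$
with arbitrary real coefficients. We assume that $f$ has no zero on $X$. Since $X$ is finite, every intersection of $k$ halfspaces has such a teacher. Write $X^+=\{x\in X: f(x)>0\}$ and $X^-=X\setminus X^+$.

Examples $(x,y)$ are drawn independently from an arbitrary distribution $\mathcal D$ on $X\times\{\pm1\}$. The error of a classifier $h$ is $\mathrm{err}(h)=\Pr[h(x)\ne y]$, and $\mathrm{err}(f)$ is the error of $\mathrm{sign}\, f$. The problem is *realizable* if $\mathrm{err}(f)=0$.

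The first definition follows Weinshall et al. (2018), who take $f$ to be optimal. Our results hold for every teacher.

**Definition 1 (Ideal difficulty score).** Fix a strictly decreasing loss $\ell$, such as the logistic loss. The difficulty of $(x,y)$ is $\ell(yf(x))$. A sample is *sorted* if it is listed by nondecreasing difficulty, with ties in any order.

The student receives the sorted list. It does not see the scores, and it cannot query the teacher. Our algorithms use the following property of the order.

**Definition 2 (Faithful score).** Let $A\ge1$ be an integer. A score $s:X^-\to\mathbb R$ is *$A$-faithful* if each $x\in X^-$ can be assigned a unit $j(x)$, with *violation* $v(x)=-z_{j(x)}(x)>0$, so that
$$s(x)\le s(x')\quad\Longrightarrow\quad v(x')\le A\,v(x).\tag{1}$$

On $X^-$ the ideal score $s(x)=\ell(-f(x))$ is 1-faithful. Here $j(x)$ is a unit that attains the minimum, and $v=-f$.

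**Definition 3 (Curriculum).** A score $s:X^-\to\mathbb R$ is a *$(T,D)$-curriculum* if $\mathbb R$ can be partitioned into at most $T$ intervals with the following property. For each interval $I$, some polynomial of degree at most $D$ is at least $1$ on $X^+$ and at most $0$ on $\{x\in X^-:s(x)\in I\}$. These subsets of $X^-$ are called *levels*.

The student uses a subroutine FIT, whose input is the positive examples and a *block* of negative examples. FIT either fails, or returns a polynomial of degree at most $D$ that is positive on the positive examples and nonpositive on the block.

**Adaptive schedule.** Start with an empty block and take the negative examples in order.

1. Add the next example to the block and call FIT.
2. If FIT fails, freeze the last polynomial it returned. Start a new block that contains only the new example, and call FIT again. Abort if this call fails too.
3. After the last example, freeze the current polynomial. The output predicts $+1$ exactly when every frozen polynomial is positive.

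The schedule does not need to know where the levels begin or end.

### 2.2 Intersections of halfspaces

#### A sorted sample can be learned in polynomial time

We first show that the ideal score is a $(T,k)$-curriculum with $T$ polynomial in $k$, $d$ and $B$. The following lemma handles one level.

**Lemma 1.** *Let $c>0$, put $u_j=1+z_j(x)/c$, and define*
$$P_c(x)=(k+1)\prod_{j=1}^k u_j-\sum_{j=1}^k\prod_{i\ne j}u_i .\tag{2}$$
*If $f(x)\ge0$ then $P_c(x)\ge1$. If $\frac{k}{k+1}c\le -f(x)\le c$ then $P_c(x)\le0$.*

*Proof.* In the first case every $u_j\ge1$, so
$$P_c=\Big(\prod_j u_j\Big)\Big(k+1-\sum_j\frac1{u_j}\Big)\ge1 .$$
In the second case every $u_i\ge0$, and a unit $j$ that attains the minimum has $u_j\le1/(k+1)$. All terms of the sum in (2) are nonnegative. Keeping only the $j$-th gives
$$P_c\le\big((k+1)u_j-1\big)\prod_{i\ne j}u_i\le0 .\qquad\blacksquare$$

The lemma needs no upper bound on any $z_j(x)$, which is why it applies to arbitrary weights.

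Next we count the scales. The violations of the actual teacher can span an arbitrarily large range. However, some teacher with a bounded range explains the same order.

**Lemma 2.** *Let $s$ be $A$-faithful with assignment $j(\cdot)$. Put*
$$q=k(d+1),\qquad H=(A+1)2^B,\qquad \Lambda=(q+1)\ln(qH).$$
*There are affine functions $z_1',\dots,z_k'$, nonnegative on $X^+$, whose violations $v'(x)=-z'_{j(x)}(x)$ satisfy (1) and*
$$1\le v'(x)\le e^{\Lambda}\qquad\text{for all }x\in X^- .$$
*If $j(x)$ minimizes $z_j(x)$ for every $x\in X^-$, we may also require that it minimizes $z'_j(x)$.*

*Proof.* Regard the $q$ coefficients of $z'_1,\dots,z'_k$ as unknowns, and impose these linear inequalities:

- $z'_j(x)\ge0$ for all $x\in X^+$ and all $j$;
- $v'(x)\ge1$ for all $x\in X^-$;
- $v'(x')\le A\,v'(x)$ whenever $s(x)\le s(x')$;
- under the last hypothesis, $z'_{j(x)}(x)\le z'_j(x)$ for all $x\in X^-$ and all $j$.

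A large positive multiple of the teacher is a solution. All coefficients of the system are integers of absolute value at most $H$.

A minimal face of a nonempty polyhedron is the solution set of some of its inequalities, taken as equations (Schrijver, 1986, Theorem 8.4). Choose a maximal nonsingular submatrix of these equations and set the remaining unknowns to zero. By Cramer's rule, each coordinate of the resulting solution is a ratio of integer determinants of order at most $q$. Its absolute value is therefore at most $q!\,H^q\le(qH)^q$. Hence
$$v'(x)\le(d+1)2^B(qH)^q\le(qH)^{q+1}.\qquad\blacksquare$$

The functions $z'_j$ appear only in the analysis. The student never has to find them.

**Lemma 3.** *Suppose that the labels of a sample agree with the teacher, and that its negative examples are sorted by a $(T,D)$-curriculum. Suppose also that FIT succeeds whenever the block lies within one level. Then the adaptive schedule does not abort, freezes at most $T$ polynomials, and classifies the whole sample correctly.*

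*Proof.* A single example lies within one level, so the schedule does not abort. When FIT fails, the new example lies in a strictly later level than the first example of the block. The first examples of the blocks therefore lie in distinct levels, and there are at most $T$ blocks. Every frozen polynomial is positive on all the positive examples. Every negative example is rejected by the polynomial frozen for its block. $\blacksquare$

These lemmas give the main theorem. Take $\Lambda$ from Lemma 2 with $A=1$, and let
$$T=1+\lfloor(k+1)\Lambda\rfloor=O\big(k^2d\,(B+\log(2kd))\big),\qquad V=(d+1)^k\,T\log(2T).$$

**Theorem 1.** *There is an algorithm with the following guarantee for every teacher $f$ with $k$ units, every distribution $\mathcal D$, and all $\varepsilon,\delta\in(0,\frac12)$. From a sorted sample of size*
$$n=O\Big(\frac{V+\log(1/\delta)}{\varepsilon^2}\Big)$$
*it computes, in time $\mathrm{poly}(n,B)$, a classifier $h$ such that with probability at least $1-\delta$,*
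$$\mathrm{err}(h)\le\mathrm{err}(f)+\varepsilon .$$
*In the realizable case, $n=O\big((V\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ suffices.*

*Proof.* Apply Lemma 2 to the ideal score. Then $v'=-\min_jz_j'$ on $X^-$, and by (1) it is a nonincreasing function of the score.

Put $c_t=e^\Lambda\big(\frac k{k+1}\big)^t$ for $t\ge0$. The sets $\{x\in X^-:c_{t+1}<v'(x)\le c_t\}$ correspond to intervals of the score. Since $v'\ge1$ and $\ln(1+1/k)\ge1/(k+1)$, at most $T$ of them are nonempty. Lemma 1, applied to the $z'_j$ with $c=c_t$, separates each of them from $X^+$. The ideal score is thus a $(T,k)$-curriculum.

Let FIT solve the linear program that asks for a polynomial of degree at most $k$ that is at least $1$ on the positive examples and at most $0$ on the block. This program has at most $(d+1)^k$ variables and $n$ constraints, with $O(kB)$-bit coefficients. It is feasible whenever the labels agree with the teacher and the block lies within one level.

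The algorithm runs the adaptive schedule on every prefix of the sorted list. It discards the runs that abort or freeze more than $T$ polynomials. Among the remaining outputs it returns one with the fewest mistakes on the whole sample.

The examples with $yf(x)>0$ form a prefix of the list. By Lemma 3, the run on that prefix is kept and makes no mistake on the prefix. Hence the training error of $h$ is at most that of the teacher.

The output is an intersection of at most $T$ halfspaces in the space of monomials of degree at most $k$. This class has VC dimension $O(V)$ (Blumer et al., 1989). At the first sample size, the standard VC bound (Anthony & Bartlett, 1999) and Hoeffding's inequality place the training errors of all its members, and of the teacher, within $\varepsilon/2$ of their true errors with probability $1-\delta$. This proves the first claim. In the realizable case $h$ is consistent with the sample, and the second claim is the VC bound for consistent hypotheses. $\blacksquare$

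**Corollary 1.** *An intersection of two halfspaces with arbitrary weights can be learned in polynomial time, under every distribution, from $\tilde O(d^3B/\varepsilon)$ sorted and correctly labeled examples.*

**Corollary 2.** *Theorem 1 holds with $k=2^m$ when the teacher is a ReLU network of any depth, with $m$ neurons, that computes a concave or a convex function.*

Indeed, such a network has at most $2^m$ affine pieces, and a concave piecewise affine function is the minimum of its pieces. In the convex case, exchange the two labels.

#### Gradient steps suffice when there is a margin

We now replace linear programming by gradient steps, and remove the dimension from the sample size. In this subsection $X$ is any subset of the unit ball of $\mathbb R^d$. The problem is realizable, $\|w_j\|^2+b_j^2\le1$ for all $j$, and $f\le-\gamma$ on $X^-$ for some $\gamma\in(0,1]$. The positive class needs no margin.

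Put $\tilde x=(x,1)$ and $\phi(x)=\tilde x^{\otimes k}$, and let
$$M=\big\lfloor(4k+3)^2(8/\gamma^2)^k\big\rfloor,\qquad T=1+\big\lfloor(k+1)\ln(\sqrt2/\gamma)\big\rfloor .$$

FIT now maintains a vector $\theta$, which is reset to zero when a block starts. While some positive example or some example in the block has $y\langle\theta,\phi(x)\rangle\le0$, it makes the perceptron update $\theta\leftarrow\theta+y\phi(x)$. It fails if more than $M$ updates are needed since the block started. Inner products are computed from $\langle\phi(x),\phi(x')\rangle=(1+x\cdot x')^k$.

**Theorem 2.** *On a sorted sample of any size $n$, the adaptive schedule reaches zero training error after at most $TM$ updates. If $n>TM$, then with probability at least $1-\delta$,*
$$\mathrm{err}(h)\le\frac{TM\ln(n+1)+\ln(1/\delta)}{n-TM}.$$
*For two halfspaces, $TM=O\big(\gamma^{-4}\log(2/\gamma)\big)$.*

*Proof.* The violations $-f$ lie in $[\gamma,\sqrt2]$. As in Theorem 1 they fall into at most $T$ levels, each covered by Lemma 1 with some $c\ge\gamma$.

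For such a $c$ we have $u_j=\langle a_j,\tilde x\rangle$ with $\|a_j\|\le1+1/\gamma\le2/\gamma$. The constant $1$ is the inner product of $\tilde x$ with a unit vector. By (2), therefore,
$$2P_c(x)-1=\langle\Theta,\phi(x)\rangle\qquad\text{for some }\Theta\text{ with }\|\Theta\|\le(4k+3)(2/\gamma)^k .$$
This function is at least $1$ on $X^+$ and at most $-1$ on the level. Also $\|\phi(x)\|^2\le2^k$.

By the perceptron bound (Novikoff, 1962), any sequence of examples from $X^+$ and this level causes at most $2^k\|\Theta\|^2$ updates, and hence at most $M$. So FIT succeeds while the block stays within one level. Lemma 3 gives the first claim.

For the second claim we use the compression argument of Littlestone & Warmuth (1986). Index the examples in the order in which they were drawn. The output is determined by $T$ lists of at most $M$ indices each, and there are at most $(n+1)^{TM}$ such descriptions. The classifier given by a fixed description is independent of the examples it does not name, of which there are at least $n-TM$. The probability that it is correct on all of them while having error above $\varepsilon$ is at most $e^{-\varepsilon(n-TM)}$. A union bound completes the proof. $\blacksquare$

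### 2.3 The value of the order and its limits

Under label noise, Theorem 1 already achieves something that is believed impossible with shuffled data. Assuming that random XOR formulas are hard to refute, no efficient learner attains nontrivial error, even when a single halfspace has arbitrarily small constant error (Daniely, 2016). We now exhibit a gap without noise, and then show that the exponent in Theorem 1 has the right order.

#### Distinct offsets allow polynomially many units

Here $X=\{0,1\}^d$. Let the $w_j$ and $b_j$ be integral, with $\|w_j\|_1+|b_j|\le W$. For $\beta\in(0,1)^k$, consider the teacher
$$f_\beta(x)=\min_j\,(w_j\cdot x+b_j+\beta_j).\tag{3}$$
All these teachers have the same sign on $X$. They differ only in how they rank the examples.

**Theorem 3.** *If the $\beta_j$ are distinct, then error $\mathrm{err}(f_\beta)+\varepsilon$ can be reached from a sorted sample, with probability $1-\delta$, in time $\mathrm{poly}(d,k,W,1/\varepsilon,\log(1/\delta))$.*

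*Proof.* On $X^-$, each value of $f_\beta$ has the form $\beta_j-a$ with $a\in\{1,\dots,W\}$. There are at most $kW$ such values, and each determines $j$ through its fractional part. The affine function $(w_j\cdot x+b_j+\beta_j)/\beta_j$ is negative on the points with that value and at least $1$ on $X^+$. The ideal score is therefore a $(kW,1)$-curriculum, and the algorithm of Theorem 1 applies with $T=kW$ and degree $1$. $\blacksquare$

From shuffled examples, this class with polynomial $k$ and $W$ is hard under lattice assumptions (Klivans & Sherstov, 2009).

#### For arbitrary teachers the exponent is linear in $k$

A statistical query algorithm (Kearns, 1998) asks for expectations of $[-1,1]$-valued functions of an example, and receives them up to a given tolerance. We let these functions depend on the exact difficulty score as well. The quadratic lifting in the next proof follows Klivans & Sherstov (2009).

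**Theorem 4.** *Let $r\ge2k$, $d=r(r+1)/2$, and $N=\binom r{2k}$, so that $N\ge(d/4k^2)^k$. Consider a statistical query algorithm of tolerance $N^{-1/3}$ that learns every realizable problem with $k$ units on $\{0,1\}^d$ to error $1/4$. It needs $\Omega(N^{1/3})$ queries, even with access to the difficulty scores.*

*Proof.* Draw $\xi$ uniformly from $\{0,1\}^r$ and let $x=(\xi_a\xi_b)_{a\le b}$. For a set $S$ of $2k$ coordinates, put $\sigma=\sum_{a\in S}\xi_a$ and
$$z_j=(\sigma-2j+1)^2-\tfrac12,\qquad j=1,\dots,k .$$
Each $z_j$ is affine in $x$. Their minimum is $-\frac12$ when $\sigma$ is odd and $\frac12$ when $\sigma$ is even. Every example thus has difficulty $\ell(\frac12)$, whatever $S$ is, so the scores carry no information.

The $N$ targets are distinct parities of $\xi$, and hence are pairwise uncorrelated. Learning a class of $N$ pairwise uncorrelated functions at tolerance $N^{-1/3}$ requires $\Omega(N^{1/3})$ queries (Blum et al., 1994). $\blacksquare$

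**Discussion.** The teachers in this proof have the form (3), with $W=O(d)$ and all $\beta_j=\frac12$. Take $k=\lfloor r/4\rfloor$. From shuffled data, these targets have statistical query complexity $2^{\Omega(\sqrt d)}$. After an arbitrarily small generic change of the offsets, which changes no label, Theorem 3 learns them from sorted data in polynomial time.

There is also a barrier to removing concavity from Corollary 2. Scale a teacher with two units so that $|f|\ge1$ on $X$. The function $\max(-1,\min(1,f))$ is a ReLU network of constant size. It has the same sign as $f$ and gives all correctly labeled examples the same difficulty. Extending Theorem 1 to this teacher would solve the open problem for shuffled data.

## 3 Curriculum learning by transfer

A ranking obtained from another classifier will not be ideal. Section 3.1 describes the errors that we allow and a schedule that tolerates them. Section 3.2 gives the analysis. Throughout this section $X$ is the grid of Section 2.1 and the problem is realizable. We write $\mathcal D^+$ and $\mathcal D^-$ for the laws of $x$ in the two classes.

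### 3.1 Method

#### Rankings from an imperfect teacher

We allow two kinds of error at once.

**Distortion.** The score $s$ need only be $A$-faithful. For example, suppose that another network's confidence $g$ satisfies $a\,v\le g\le a'v$ on $X^-$, for constants $0<a\le a'$. Then every strictly decreasing function of $g$ is $\lceil a'/a\rceil$-faithful. Within these bounds $g$ may be adversarial.

**Misplacement.** Define the *position* of $x\sim\mathcal D^-$ by
$$U^*=\Pr_{x'\sim\mathcal D^-}[s(x')<s(x)]+\zeta\Pr_{x'\sim\mathcal D^-}[s(x')=s(x)],$$
where $\zeta$ is an independent uniform variable on $[0,1]$ that breaks ties. Then $U^*$ is uniform on $[0,1]$. Independently for each example, let $U=U^*$ with probability $\alpha$, and otherwise let $U$ be a fresh uniform variable.

The negative examples are listed by increasing $U$. The student knows $\alpha$, but does not know which examples were moved. The positive examples need not be ranked.

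#### A fixed schedule

Cut $[0,1]$ into $R$ equal intervals $I_1,\dots,I_R$, and let $\mathcal D_b$ be the law of a negative example given $U^*\in I_b$. Stage $b$ learns to separate $\mathcal D^+$ from $\mathcal D_b$.

Most examples in the $b$-th part of the list may have arrived there by chance. Their contribution can be subtracted, because every bounded function $\psi$ satisfies
$$\mathbb E_{\mathcal D_b}\psi=\frac{R\,\mathbb E\big[\psi(x)\mathbf 1\{U\in I_b\}\big]-(1-\alpha)\,\mathbb E_{\mathcal D^-}\psi}{\alpha}.\tag{4}$$
This follows by conditioning on whether the example was moved.

Each stage uses the following result of Blum et al. (1998). Under any distribution on $L$-bit points of $\mathbb R^m$, a halfspace can be learned to error $\eta$ by a statistical query algorithm. Its running time, its inverse tolerance and the evaluation time of its hypothesis are polynomial in $m$, $L$, $1/\eta$ and the inverse failure probability.

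Stage $b$ runs this algorithm on the monomials of degree at most $D$, for the equal mixture of $\mathcal D^+$ and $\mathcal D_b$, and answers its queries through (4). We cut the algorithm off at its guaranteed running time. Its output $h_b$ is kept if it accepts almost all of a fresh set of positive examples. The final classifier predicts $+1$ when every kept $h_b$ does.

### 3.2 Analysis

#### Distortion raises the degree only logarithmically

**Lemma 4.** *An $A$-faithful score is a $(T,D)$-curriculum with*
$$T=1+\lfloor2\Lambda\rfloor,\qquad D=2k\,\lceil\log_9(k+1)\rceil\,\big(\lceil\log_2A\rceil+1\big),$$
*where $\Lambda$ is as in Lemma 2.*

*Proof.* Replace the $z_j$ by the functions of Lemma 2, so that $1\le v\le e^\Lambda$. Define
$$\underline v(x)=\min\{v(x'):x'\in X^-,\ s(x')\le s(x)\}.$$
This is a nonincreasing function of $s(x)$, and (1) gives $\underline v\le v\le A\underline v$. The sets $\{c\le\underline v<2c\}$, for $c=1,2,4,\dots$, therefore correspond to intervals of the score. At most $T$ of them are nonempty. On each of them $c\le v<2Ac$.

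Fix $c$. Put $L=\lceil\log_2A\rceil$ and $p=\lceil\log_9(k+1)\rceil$, and let
$$G(t)=\prod_{i=0}^{L}(t+2^ic)^p .$$
Comparing factors gives $|G(-t)|\le G(t)$ for all $t\ge0$. If $c\le t\le2Ac$, then $t\in[2^ic,2^{i+1}c]$ for some $i\le L$, and for this $i$ we have $|2^ic-t|\le(2^ic+t)/3$. Hence
$$(k+1)\,G(-t)^2\le G(t)^2\qquad\text{for }c\le t\le2Ac.\tag{5}$$

Consider the following polynomial, whose degree is at most $D$:
$$P=(k+1)\prod_jG(z_j)^2-\sum_jG(-z_j)^2\prod_{i\ne j}G(z_i)^2 .$$
On $X^+$ every $z_j\ge0$, so each term of the sum is at most $\prod_jG(z_j)^2$. It follows that $P\ge\prod_jG(z_j)^2\ge G(0)^{2k}$.

On the level, take $j=j(x)$, so that $z_j=-v$. Keeping only the $j$-th term of the sum and using (5), we get
$$P\le\big((k+1)G(-v)^2-G(v)^2\big)\prod_{i\ne j}G(z_i)^2\le0 .$$
So $P/G(0)^{2k}$ meets Definition 3. $\blacksquare$

#### A small fraction of correctly placed examples suffices

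**Theorem 5.** *Let $s$ be a $(T,D)$-curriculum, and let each negative example keep its position with probability $\alpha>0$. Given $T$, $D$ and $\alpha$, the fixed schedule reaches error $\varepsilon$ with probability $1-\delta$, using time and sample size*
$$\mathrm{poly}\big((d+1)^D,\,B,\,T,\,1/\alpha,\,1/\varepsilon,\,1/\delta\big).$$
*In particular, for an $A$-faithful score of a teacher with $k$ units, they are at most*
$$(d+1)^{O(k\log(2k)\log(2A))}\cdot\mathrm{poly}(B,1/\alpha,1/\varepsilon,1/\delta).$$

*Proof.* First estimate the class probabilities to within $\varepsilon/4$. If an estimate is below $3\varepsilon/4$, a constant classifier suffices. Otherwise both classes have probability at least $\varepsilon/2$, and a polynomial sample contains enough examples of each. Put $R=\lceil4T/\varepsilon\rceil$ and $\eta=\varepsilon/(8R)$.

We begin by showing how to answer the queries. Split the examples of each class at random into disjoint batches, one for each query, and use only the relative order inside a batch. Each batch is then independent of the query that it answers. Expectations under $\mathcal D^+$ and $\mathcal D^-$ are estimated by averages.

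To estimate $\mathbb E[\psi(x)\mathbf 1\{U\in I_b\}]$, take a batch of $n'$ negative examples, with $R$ dividing $n'$. Sum $\psi$ over the examples whose ranks lie in $((b-1)n'/R,\ bn'/R]$, and divide by $n'$. This set of examples differs from the set with $U\in I_b$ in at most
$$\sum_{a\in\{b-1,\,b\}}\Big|\#\{U\le a/R\}-\frac{an'}R\Big|$$
elements. By Hoeffding's inequality, the estimate has error $O\big(\sqrt{\log(1/\delta')/n'}\big)$ with probability $1-\delta'$. Formula (4) multiplies the errors by $O(R/\alpha)$. Batches of polynomial size therefore answer all the queries within the required tolerance, except with probability $\delta/4$.

Each level occupies an interval of positions $U^*$. Call $b$ *good* if the interior of $I_b$ contains no boundary between two levels. At most $T-1$ indices are not good. For a good $b$, the law $\mathcal D_b$ is supported on one level. If $P$ is the polynomial of that level, then $2P-1$ defines a halfspace in monomial space that separates $\mathcal D^+$ from $\mathcal D_b$.

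Run each stage with target error $\eta/2$ and failure probability $\delta/(4R)$. For every good $b$, the classifier $h_b$ then rejects at most an $\eta$ fraction of $\mathcal D^+$ and accepts at most an $\eta$ fraction of $\mathcal D_b$.

Estimate the rejection rate of each $h_b$ on $\mathcal D^+$ to within $\eta/2$, and keep $h_b$ if the estimate is at most $3\eta/2$. All good stages are kept, and every kept stage rejects at most a $2\eta$ fraction of $\mathcal D^+$. We allow failure probability $\delta/4$ for these estimates and $\delta/4$ for the class probabilities.

The final classifier rejects at most a $2\eta R=\varepsilon/4$ fraction of $\mathcal D^+$. Since $\mathcal D^-$ is the average of the $\mathcal D_b$, it accepts at most a $T/R+\eta\le\varepsilon$ fraction of $\mathcal D^-$. Its error is therefore at most $\varepsilon$. The last claim follows from Lemma 4. $\blacksquare$

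The fixed schedule uses only statistical queries about examples and their positions. For the ideal score we may take $D=k$. Together with Theorem 4, this shows that the statistical query complexity of the ranked problem is $d^{\Theta(k)}$ for constant $k$.

The score of Definition 1 depends on how the teacher's units are scaled. The geometric margin depends only on the decision region, and it serves equally well.

**Corollary 3.** *Let $K=\{x\in\mathbb R^d:f(x)\ge0\}$ be nonempty, and rank the negative examples by decreasing Euclidean distance to $K$. For constant $k$, Theorem 5 gives a polynomial-time learner.*

*Proof.* For $J\subseteq\{1,\dots,k\}$, let $C_J$ be the cone generated by $\{-w_j:j\in J\}$. Its unit vectors contain a $\frac12$-net of size at most $5^k$. For each vector $e$ in one of these nets, define
$$z_e(x)=\sup_{x'\in K}e\cdot x'-e\cdot x .$$
This gives at most $10^k$ affine functions. They are positive on $X^+$, which lies in the interior of $K$.

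Let $x\notin K$. Let $\bar x$ be its nearest point in $K$, and let $J$ be the set of constraints active at $\bar x$. Then $x-\bar x\in C_J$, and every $e\in C_J$ attains its supremum over $K$ at $\bar x$. Choose $e$ in the net within $\frac12$ of the direction of $x-\bar x$. Then
$$\tfrac78\,\|x-\bar x\|\le e\cdot(x-\bar x)=-z_e(x)\le\|x-\bar x\| .$$
So $\min_ez_e$ is a teacher with the same labels as $f$, and the score $-\mathrm{dist}(x,K)$ is 2-faithful for it. $\blacksquare$

## 4 Summary and Discussion

We showed that a ranking by the teacher's loss makes intersections of a constant number of halfspaces learnable in polynomial time under every distribution. The order divides a non-convex problem into polynomially many convex ones, one for each scale of difficulty. When there is a margin, each of them is solved by gradient steps on examples of similar difficulty that the current model gets wrong. This parallels the finding of Weinshall et al. (2018) that, at a fixed difficulty, examples with higher current loss help more.

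The ranking may be very poor. Constant distortion keeps the time polynomial and polynomial distortion keeps it quasi-polynomial, even when only an inverse-polynomial fraction of the examples are placed correctly.

The results have three limits. First, we prove no superpolynomial lower bound for shuffled, noiseless data at constant $k$. In that case the gain is measured against the best known algorithms, and the provable gaps are those of Section 2.3. Second, our student is a conjunction of polynomial classifiers and is larger than its teacher. Third, in the realizable case we use only the fact that examples of similar difficulty arrive together, so the reverse order would serve as well. It remains open whether sorted data allows gradient descent on a standard network, with no frozen stages, to obtain the same guarantees.
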